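# The Minimax Regret of Combinatorial Semi-Bandits on Every Action Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a formula for the minimax regret of combinatorial semi-bandits on an arbitrary action set $\mathcal A\subseteq\{0,1\}^d$. For rewards in $[-1,1]$, let
$$\Lambda=\max_{x\in\operatorname{conv}\mathcal A}\sum_i\sqrt{x_i}\,(1-x_i).$$
Against adaptive adversaries, the minimax regret is $\Lambda\sqrt T$ up to a factor $d^{o(1)}$ once $T$ is quasi-polynomial in $d$, and up to any fixed power $d^{\epsilon}$ once $T$ is polynomial in $d$. An efficient mirror descent algorithm attains this rate. The main contribution is the lower bound, previously known only for special action sets. It rests on a structure theorem that finds, in every $0/1$ polytope, a block covariance that cannot be explored cheaply. For i.i.d. rewards, the same formula holds up to factors logarithmic in $d$ and $|\mathcal A|$. On some exponentially large action sets, however, i.i.d. rewards are polynomially easier than adaptive ones.

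## 1 Introduction

In a combinatorial semi-bandit, a player repeatedly selects a feasible set of items, observes the reward of each, and collects their sum. Two features govern the difficulty of the problem: how the feasible sets overlap, and how the rewards are correlated.

These features interact. Correlation within an action makes its total reward noisy. It also lets any overlapping action measure that noise through a single shared item. Existing lower bounds avoid this interaction by using disjoint actions or a product-like structure. This paper treats arbitrary overlaps.

**Problem formulation.** There are $d\ge3$ items and a set $\mathcal A\subseteq\{0,1\}^d$ of $P\ge2$ actions, each with at most $m$ items. We identify actions with subsets of $[d]$. We write $\mathcal X=\operatorname{conv}\mathcal A$ and $x(C)=\sum_{i\in C}x_i$. The mean of a distribution $p$ on $\mathcal A$ is denoted $\bar p$.

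> **Framework 1: Combinatorial semi-bandit.** For $t=1,\dots,T$:
> - The environment selects $Y_t\in\mathbb R^d$ and, simultaneously, the player selects $A_t\in\mathcal A$.
> - The player earns $\langle A_t,Y_t\rangle$ and observes $(Y_{t,i})_{i\in A_t}$.

**Assumptions.** The player knows $T$ and positive bounds $B_i\ge|Y_{t,i}|$. Items may be arbitrarily correlated. An *adaptive* environment may use all past rounds to choose $Y_t$. The regret and the pseudo-regret are
$$R_T=\max_{a\in\mathcal A}\sum_{t=1}^T\langle a-A_t,Y_t\rangle,\qquad \bar R_T=\max_{a\in\mathcal A}\mathbb E\sum_{t=1}^T\langle a-A_t,Y_t\rangle\le\mathbb E R_T .$$
Let $\mathfrak R_T^{\rm iid}\le\mathfrak R_T^{\rm adv}$ be the minimax values of $\bar R_T$ over i.i.d. and adaptive environments. Our results are stated in terms of the concave program
$$\Lambda=\max_{x\in\mathcal X}\sum_{i=1}^dB_i\sqrt{x_i}\,(1-x_i).$$
All constants in $O(\cdot)$ are universal, and $\|\cdot\|$ is the Euclidean norm.

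### 1.1 Existing work and limitations

A first line of work studies the worst action set with given $m$ and $d$. For $B_i=1$ the rate is $\sqrt{mdT}$, both in the adversarial case (Audibert et al., 2014) and, up to a logarithm, in the stochastic case (Kveton et al., 2015). Lattimore et al. (2018) prove the lower bound for the family of all $m$-sets with $m\le d/2$. On a particular action set, this rate can be too large by a power of $d$.

A second line adapts to the covariance (Degenne and Perchet, 2016; Perrault et al., 2020; Zhou et al., 2024; Kim et al., 2025) or to a Gaussian width (Wagenmaker et al., 2021). Our starting point is Zhou et al. (2024). They point out that standard semi-bandit bounds can lose to plain bandit bounds when $P$ is small, and they call for analyses that reflect the structure of $\mathcal A$. Their lower bound is proved for disjoint actions. Their upper bounds are asymptotic in $T$ at fixed $d$, so logarithms of $T$ can absorb powers of $d$. For example, with independent rewards on $\{0,1\}^d$ the displayed rate is $\sqrt{dT}$, while the minimax regret is of order $d\sqrt T$.

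The closest result is that of Zimmert et al. (2019). For $B_i=1$ and every $\mathcal A$, they bound the adversarial pseudo-regret by $O(C_{\rm adv}\sqrt T+m)$, where $C_{\rm adv}$ is within a factor $O(\log d)$ of $\Lambda$. They show optimality for hypercubes and $m$-sets, and note that no general lower bound is known. With full information and a different normalization, Fan et al. (2025) obtain a lower bound for every action set from the Sauer–Shelah lemma. That argument does not need to control what each action reveals, which is the main difficulty here.

### 1.2 Contributions

**A lower bound for every action set (Section 2).** We prove $\mathfrak R_T^{\rm adv}\ge d^{-o(1)}\Lambda\sqrt T$. Up to this factor:

- The minimax regret is the value of an explicit concave program over $\mathcal X$.
- Mirror descent is optimal on every action set. This applies both to the algorithm of Zimmert et al. and to a variant given here that controls the stronger quantity $\mathbb ER_T$.

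**Matching bounds and a separation for i.i.d. rewards (Section 3).**

- The rate $\Lambda\sqrt T$ is correct up to poly-logarithmic factors whenever $P$ is at most quasi-polynomial in $d$.
- For larger $P$ it can fail by a power of $d$. The general lower bound therefore cannot be extended to i.i.d. rewards.

**A structure theorem for $0/1$ polytopes (Sections 4 and 5).** We group items into cells so that the best action can exploit independent fluctuations of the cells, while actions that meet many cells can be penalized by a linear reward.

| Reference | Rewards | Rate ($B_i=1$) | Action sets covered by the lower bound |
|---|---|---|---|
| Kveton et al. (2015) | i.i.d. | $\sqrt{mdT}$ | disjoint actions |
| Audibert et al. (2014) | adaptive | $\sqrt{mdT}$ | one worst-case set |
| Zimmert et al. (2019) | adaptive | $C_{\rm adv}\sqrt T$ | hypercubes, $m$-sets |
| **Theorems 1 and 2** | adaptive | $\Lambda\sqrt T$ | **all**, up to $d^{o(1)}$ |
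| **Theorems 1 and 3** | i.i.d. | $\Lambda\sqrt T$ | **all**, up to $\operatorname{polylog}(dP)$ |

## 2 Structure-adaptive algorithm: W-OSMD

### 2.1 Algorithm: W-OSMD

The algorithm is online stochastic mirror descent (Audibert et al., 2014) with a weighted binary entropy and the shifted estimator of Zimmert et al. (2019). It ignores items that are constant over $\mathcal A$.

**Step sizes.** Fix any $a^\circ\in\mathcal A$, and let $x^*$ attain
$$\Lambda^\circ=\max_{x\in\mathcal X}\sum_{i\notin a^\circ}B_i\sqrt{x_i}.$$
Put $q_i=x_i^*$ for $i\notin a^\circ$ and $q_i=1$ otherwise. With $\mathrm{kl}$ the binary relative entropy, define
$$\gamma=\tfrac12\min\Big\{1,\sqrt{\log(2ed)/T}\Big\},\qquad\gamma_i=\gamma\sqrt{q_i},\qquad \mathcal D(x,z)=\sum_i\frac{B_i}{\gamma_i}\mathrm{kl}(x_i,z_i).$$

> **Algorithm 1: W-OSMD.** Take $z_1\in(0,1)^d$ with $|z_{1,i}-a_i^\circ|=1/(2d)$. For $t=1,\dots,T$:
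> - Compute $x_t=\arg\min_{x\in\mathcal X}\mathcal D(x,z_t)$ and draw $A_t$ with mean $x_t$.
> - Set $\hat y_{t,i}=1-(1-Y_{t,i}/B_i)A_{t,i}/x_{t,i}$.
> - Set $z_{t+1,i}=x_{t,i}\big/\big(1-\gamma_i(1-x_{t,i})\hat y_{t,i}\big)$.

**Efficiency.** The algorithm needs separable convex programs over $\mathcal X$ and a Carathéodory decomposition. Given a linear maximization oracle for $\mathcal A$, these can be solved to any precision in polynomial time (Grötschel et al., 1988). We analyze the exact updates.

### 2.2 Regret bounds

**Theorem 1.** *For every $\mathcal A$, $B$, $T$ and every adaptive environment, W-OSMD satisfies*
$$\mathbb ER_T\le48\,\Lambda\sqrt{T\log(2ed)}.$$

The proof is in Appendix A. Our main result is the converse.

**Theorem 2.** *There is a universal constant $c_0$ with the following property. Let $(\log d)^{-1/4}\le\eta\le1$. For every $\mathcal A$, every $B$, and every $T\ge(B_{\max}/B_{\min})^2\,d^{c_0/\eta^3}$,*
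$$\mathfrak R_T^{\rm adv}\ge d^{-c_0\eta}\,\Lambda\sqrt T .$$

**Optimality.** A constant $\eta$ gives a polynomial horizon. The smallest allowed $\eta$ gives a gap of $\exp(O(\log^{3/4}d))=d^{o(1)}$ between the two theorems, from horizon $(B_{\max}/B_{\min})^2\exp(O(\log^{7/4}d))$ onward.

**The hard environments are almost stationary.** Their rewards are perfectly correlated within fixed cells and independent across cells. The mean of each item changes at most once, by an amount of order $T^{-1/2}$.

**Comparison with bandit and semi-bandit rates.** If $x=\bar p$, then $\sqrt{x_i}\le\sum_{a\ni i}\sqrt{p(a)}$. Two applications of Cauchy–Schwarz give
$$\Lambda^2\le\min\Big\{m\sum_iB_i^2,\ \sum_{a\in\mathcal A}\langle a,B\rangle^2\Big\}.$$
These are the semi-bandit and bandit constants compared by Zhou et al. (2024), and both can be loose at once. Take $B_i=1$, and let $\mathcal A$ consist of all subsets of $k$ items together with $k^2$ further singletons. Then $\Lambda^2=\Theta(k^2)$, while the right side is $\Omega(k^3)$.

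## 3 Stochastic rewards

**Theorem 3.**

*(a) There is a universal $c>0$ such that, for every $\mathcal A$, $B$ and $T\ge d^3$,*
$$\mathfrak R_T^{\rm iid}\ge\frac{c\,\Lambda\sqrt T}{(\log d)^2\sqrt{\log P}}.$$

*(b) Let $K\ge2$, $d=K^9$ and $B_i=1$. There is an action set such that, for all $T\ge d^2$,*
$$\mathfrak R_T^{\rm iid}=O\big(d^{-1/36}\log d\big)\,\Lambda\sqrt T.$$

The proof is in Appendix E. Part (a) determines the stochastic rate, up to logarithms, throughout the regime $P\le d$ singled out by Zhou et al. (2024). Part (b) and Theorem 2 give $\mathfrak R_T^{\rm adv}\ge d^{1/60}\,\mathfrak R_T^{\rm iid}$ on the same action set, for large $K$ and all $T$ above a polynomial in $d$.

## 4 Cell structure of $0/1$ polytopes

### 4.1 Reduction to one scale

Let $D=\max_{a,a'\in\mathcal A}\sum_iB_i|a_i-a_i'|$ be the weighted diameter. The following lemma is proved in Appendix A.

**Lemma 1.**

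*(i) $\max\{\Lambda^\circ,D\}\le3\Lambda$ and $\Lambda\le\Lambda^\circ+D$.*

*(ii) $\mathfrak R_T^{\rm iid}\ge D\sqrt T/16$ for all $T$.*

*(iii) If $D<\Lambda/2$, there are $x^0\in\mathcal X$, $J_0\subseteq[d]$ and $r_0\in[1,4d^2]$ with $\frac1{4r_0}\le x_i^0\le\frac1{r_0}$ on $J_0$, such that*
$$b=\min_{i\in J_0}B_i,\qquad n_0=r_0\,x^0(J_0),\qquad\bar m=\max_{a\in\mathcal A}|a\cap J_0|$$
*satisfy*
$$\frac{b\,n_0}{\sqrt{r_0}}\ge\frac{\Lambda}{16\log_2^2(4d)},\qquad b\,\bar m\le D. \tag{1}$$

When $D\ge\Lambda/2$, part (ii) already proves both lower bounds. From now on we use the objects of part (iii).

### 4.2 Certificates

**Definition.** Let $Q,L,r\ge1$ and $1\le s\le d$. A *$(Q,L)$-certificate* with parameters $(r,s,N)$ consists of:

- disjoint cells $C_1,\dots,C_N\subseteq J_0$ of size at most $s$;
- an affine function $\ell$ with $\|\nabla\ell\|_\infty\le L$;
- a measurable map $y:\mathbb R^N\to\mathcal X$.

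With $g\sim\mathcal N(0,I_N)$ and $u_c=\frac rs\,y(g)(C_c)$, we require:

- **(C1)** Every action $a$ meets at most $\ell(a)$ cells.
- **(C2)** $\ell(y(g))\le QN/r$ for all $g$.
- **(C3)** $\mathbb E\langle u,g\rangle\ge N/Q$ and $\mathbb E\|u\|^2\le4N$.

The environment will charge a price proportional to $\ell$ and give cell $c$ a small drift proportional to $g_c$. By (C1), the player pays for every cell it observes. By (C2) and (C3), the comparator $y(g)$ pays for only about a $1/r$ fraction of the cells and still profits from the drifts.

Small cells make (C1) and (C2) easy, and large cells make (C3) easy. We find a suitable size by tracking a notion of rank.

### 4.3 Soft rank

For $C\subseteq[d]$, let $\mathbf S_p(C)=\mathbb E_{a\sim p}[a_Ca_C^\top]$, where $a_C$ is the restriction of $a$ to $C$. For $x\in\mathcal X$, define
$$\rho_{M,W}(x,C)=\max_p\Big\{\log\det\big(I+M\,\mathbf S_p(C)\big)-W\|\bar p-x\|_1\Big\}.$$
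This is a robust substitute for the rank of the coordinates in $C$ on the smallest face containing $x$.

The function $\rho_{M,W}$ is nonnegative, nondecreasing in $M$ and $C$, and $W$-Lipschitz in $x$ for the $\ell_1$ norm. It is concave in $x$, because the objective is jointly concave in $(p,x)$. By Hadamard's inequality, the log-determinant is at most $|C|\log(1+M)$. Hence every maximizer satisfies
$$\|\bar p-x\|_1\le dM/W. \tag{2}$$

**Configurations.** Fix $\beta\in(1,d]$, $Q\ge1$ and $M_0\ge8$. A *configuration* consists of:

- a point $x\in\mathcal X$;
- positive numbers $r,s,M,W$ with $r\le M\le M_0$ and $W\ge dM_0^2$;
- a family $\mathcal P$ of disjoint nonempty subsets of $J_0$, called cells, each of size at most $s$.

We require $x_i\le1/r$ on the union $J$ of the cells. The *size* and *total rank* of the configuration are
$$n=r\,x(J),\qquad V=\sum_{C\in\mathcal P}\rho_{M,W}(x,C).$$
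It is *large* if $n\ge8Q\bar m$, and *flat* if $x_i=1/r$ on $J$. Let $\tau(a)$ be the number of cells that $a$ meets.

**Lemma 2.** *In a large configuration, every distribution $p$ on $\mathcal A$ satisfies*
$$\mathbb E_p\tau\le2V/r+d^2W\|\bar p-x\|_1. \tag{3}$$
*Moreover, $r\ge8$, $\ n\le2\min\{s,\bar m\}V$, and $V\ge4Q$.*

### 4.4 Refinement and compression

Call an item $i\in a\cap J$ *light in $a$* if its cell $C$ has $|a\cap C|\le s/\beta$. Let $\mathrm{light}(a)$ be the number of such items. A configuration is *stable* if
$$\mathbb E_p\,\mathrm{light}\le\frac n{2r}+d^2W\|\bar p-x\|_1\qquad\text{for all }p. \tag{4}$$

An unstable configuration can be cut into much smaller cells, while its rank per unit size grows only by a constant factor.

**Lemma 3 (refinement).** *Given a large unstable configuration with $M\ge r^2$, there is a flat configuration with $r'\le r$, $s'=s/\beta$, $M'=M/r$, $W'=W$, and*
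$$n'\ge\frac n{64},\qquad\frac{V'}{n'}\le512\,\frac Vn.$$

A stable configuration either gives a certificate or leads to a point of much lower rank.

**Lemma 4 (compression).** *Given a large, flat, stable configuration with $s\le d$, one of the following exists.*

*(a) A $(68\beta^{3/2}Q,\ d^2W)$-certificate with the same $r$ and $s$, and with $sN\ge n/2$.*

*(b) A one-cell configuration with $r'\le r$, $s'=\beta d$, $M'=M_0$, $W'=(dM_0)^{13}W$, and*
$$n'\ge\frac n{512\beta},\qquad\frac{V'}{n'}\le\frac{2^{13}\beta\log(1+dM_0)}Q\cdot\frac Vn.$$

Lemmas 2 and 3 are proved in Appendix B, and Lemma 4 in Appendix C.

## 5 Regret lower bound

### 5.1 Template bound

**Proposition 1.** *Suppose that a $(Q,L)$-certificate with parameters $(r,s,N)$ exists. Then, for a universal $c>0$ and all $T\ge r(dLb/B_{\min})^2$,*
$$\mathfrak R_T^{\rm adv}\ge c\,Q^{-10}\,b\,sN\sqrt{T/r}.$$

The proof is in Appendix D.

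### 5.2 Construction of a certificate

**Proposition 2 (structure theorem).** *There is a universal $c_1$ with the following property. Let $(\log d)^{-1/4}\le\eta\le1$, and suppose $n_0\ge d^{c_1\eta}\bar m$. Then there is a $(d^{c_1\eta},d^{c_1/\eta^3})$-certificate with $r\le r_0$ and $sN\ge d^{-c_1\eta}n_0$.*

*Proof.* Since $r_0\ge n_0/\bar m$, we have $r_0\ge8$ for large $c_1$. Set
$$\beta=d^{\eta^2},\qquad q=\lfloor\eta^{-2}\rfloor+1,\qquad M_0=r_0^{\,q+1},\qquad Q=d^\eta\cdot512^q\cdot2^{13}\beta\log(1+dM_0).$$
The assumption on $\eta$ gives $\eta^{-2}\le\sqrt{\log d}\le\eta^2\log d$. Thus $512^q$ and $\log(1+dM_0)$ are both $d^{O(\eta^2)}$. It follows that $Q=d^{O(\eta)}$. Also, $M_0=d^{O(1/\eta^2)}$.

Start from $x^0$, $r_0$ and the single cell $J_0$, with $s=\beta d$, $M=M_0$ and $W=dM_0^2$. A *pass* applies Lemma 3 until the configuration is stable, and then applies Lemma 4. We first analyze the process for as long as its configurations are large.

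At the start of a pass every item is light, so at least one refinement occurs. The stable configuration is therefore flat and has $s\le d$. Instability requires $s\ge\beta$, so a pass contains at most $q$ refinements. Before each of them, $M\ge r_0^2\ge r^2$, as Lemma 3 requires.

A pass ending in case (b) has three effects:

- It multiplies $V/n$ by at most $d^{-\eta}$, by the choice of $Q$.
- It divides $n$ by at most $64^q\cdot512\beta=d^{O(\eta^2)}$.
- It multiplies $W$ by $d^{O(1/\eta^2)}$.

Initially $V/n\le d\log(1+M_0)=d^{O(1)}$. Lemma 2 gives $V/n\ge1/(2d)$ in every large configuration. So there can be only $O(1/\eta)$ passes.

Throughout these passes, $n\ge d^{-O(\eta)}n_0$, with an implied constant independent of $c_1$. For large $c_1$, every configuration reached is therefore large. The process must then end in case (a), with $W=d^{O(1/\eta^3)}$. ∎

**Conclusion of the proof of Theorem 2.** Constants and powers of $\log d$ are $d^{O(\eta)}$. If $n_0<d^{c_1\eta}\bar m$, then (1) gives $D\ge d^{-O(\eta)}\Lambda$, and Lemma 1(ii) applies. Otherwise, Propositions 1 and 2 give, for $T$ as in the theorem,
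$$\mathfrak R_T^{\rm adv}\ge d^{-O(\eta)}\,b\,n_0\sqrt{T/r_0}\ge d^{-O(\eta)}\Lambda\sqrt T.\qquad∎$$

## 6 Concluding remarks

A single concave program determines the adversarial semi-bandit regret of every action set up to a subpolynomial factor, and an efficient algorithm attains that rate. Three questions remain open:

- Can the factor $\exp(O(\log^{3/4}d))$ be made poly-logarithmic?
- Does Theorem 2 hold for oblivious adversaries?
- What replaces $\Lambda$ for i.i.d. rewards when $P$ is exponential? Theorem 3(b) suggests that the answer must reflect the cost of estimating an optimal value without finding an optimizer.

# Appendix

Appendix A proves Lemma 1 and the upper bound. Appendices B and C treat refinement and compression, Appendix D constructs the adversary, and Appendix E covers i.i.d. rewards.

A *sign* is a $\{-1,1\}$-valued random variable. The relative entropy of a sign of mean $\theta$ with respect to a fair sign is at most $\theta^2$. The same bound holds in the other direction when $|\theta|\le1/2$.

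## A Proofs of Lemma 1 and Theorem 1

### A.1 Proof of Lemma 1

(i) Evaluating the objective of $\Lambda$ at $(x^*+a^\circ)/2$ gives at least $\Lambda^\circ/\sqrt8$. At the midpoint of two actions attaining $D$, it gives $D/\sqrt8$. Conversely, the items in $a^\circ$ contribute at most $\sum_{i\in a^\circ}B_i(1-x_i)\le D$, and the others at most $\Lambda^\circ$.

(ii) Let $a,a'$ attain $D$, and put $w_i=B_i(a_i-a_i')$. Take $Y_t=\xi_tw$, where the $\xi_t$ are i.i.d. signs of mean $+\varepsilon$ or $-\varepsilon$, with $\varepsilon=1/(4\sqrt T)$. Let $\phi_t=\langle A_t-a',w\rangle/D\in[0,1]$. The instantaneous regrets in the two environments are $\varepsilon D(1-\phi_t)$ and $\varepsilon D\phi_t$. By Pinsker's inequality, the two laws are at total variation distance at most $1/2$. So the two pseudo-regrets sum to at least $\varepsilon DT/2$.

(iii) Take $x^0=x^*$. By (i), $\Lambda^\circ\ge\Lambda/2$. Keep the items $i\notin a^\circ$ with $B_i\sqrt{x^0_i}\ge\Lambda/(4d)$. Together they contribute at least $\Lambda/4$ to $\Lambda^\circ$.

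Each kept item belongs to some action, so $B_i\le D$. Hence $B_i\in[\Lambda/(4d),\Lambda/2)$ and $\sqrt{x^0_i}\in(1/(2d),1]$. Split both ranges dyadically. Some class $J_0$ contributes at least $\Lambda/(4\log_2^2(4d))$.

Let $r_0^{-1/2}$ be the upper end of this class's range for $\sqrt{x_i^0}$. On $J_0$ we have $B_i\sqrt{x_i^0}\le4b\sqrt{r_0}\,x_i^0$, which gives the first part of (1). The second part holds because $J_0$ is disjoint from $a^\circ$. ∎

### A.2 Proof of Theorem 1

If $T<\log(2ed)$, use $R_T\le TD\le3\Lambda T$. Otherwise we use exponential moments, in the spirit of Neu (2015) and Foster et al. (2022).

The objectives defining $x^*$ and $x_t$ have infinite slope at the relevant boundaries, so $q_i>0$ and $0<x_{t,i}<1$. First-order optimality of $x^*$ gives $\sum_{i\notin a^\circ}B_ia_i/\sqrt{q_i}\le\Lambda^\circ$ for every action $a$. By Lemma 1(i),
$$\sum_i\frac{B_i}{\sqrt{q_i}}|a_i-a_i^\circ|\le6\Lambda,\qquad\sum_iB_i\sqrt{q_i}\,(1-a_i)\le6\Lambda .$$
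In particular, $B_i/\sqrt{q_i}\le6\Lambda$ for each nonconstant item. Since $\mathrm{kl}(a_i,z_{1,i})\le|a_i-a_i^\circ|\log(2d)+1/d$, we obtain
$$\mathcal D(a,z_1)\le6\Lambda\log(2ed)/\gamma .$$

Put $y_{t,i}=Y_{t,i}/B_i$, and define
$$\omega_{t,i}(1)=\frac{x_{t,i}}{z_{t+1,i}}=1-\gamma_i(1-x_{t,i})\hat y_{t,i},\qquad\omega_{t,i}(0)=\frac{1-x_{t,i}}{1-z_{t+1,i}}=1-x_{t,i}+\frac{x_{t,i}}{1-\gamma_i\hat y_{t,i}}.$$
Given the past and $Y_t$, the estimate $\hat y_{t,i}\le1$ has mean $y_{t,i}$ and second moment at most $4/x_{t,i}$. Also, $1/(1-v)\le1+v+2v^2$ for $v\le1/2$. Therefore, for $j\in\{0,1\}$, the variable
$$Z_i(j)=\sum_t\Big[\gamma_i(j-x_{t,i})y_{t,i}+\log\omega_{t,i}(j)-8\gamma_i^2(1-j)\Big]$$
satisfies $\mathbb Ee^{Z_i(j)}\le1$.

By the Pythagorean inequality for Bregman projections,
$$\sum_i\frac{B_i}{\gamma_i}\log\omega_{t,i}(a_i)=\mathcal D(a,z_{t+1})-\mathcal D(a,x_t)\ge\mathcal D(a,z_{t+1})-\mathcal D(a,z_t).$$
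Summing over $t$ gives, simultaneously for all $a$,
$$\sum_t\langle a-x_t,Y_t\rangle\le\sum_i\frac{B_i}{\gamma_i}\big[Z_i(a_i)-\mathrm{kl}(a_i,z_{1,i})\big]+2\mathcal D(a,z_1)+48\gamma T\Lambda .$$
Each bracket is at most $\log\big(z_{1,i}e^{Z_i(1)}+(1-z_{1,i})e^{Z_i(0)}\big)$. This expression does not depend on $a$, and its expectation is nonpositive by Jensen's inequality. Since $\mathbb E\langle x_t-A_t,Y_t\rangle=0$,
$$\mathbb ER_T\le12\Lambda\log(2ed)/\gamma+48\gamma T\Lambda=48\Lambda\sqrt{T\log(2ed)}.\qquad∎$$

## B Soft rank and refinement

### B.1 Proof of Lemma 2

We have $x(J)\le\bar m$, so $r\ge n/\bar m\ge8$.

Fix a cell $C$. Put $\mathbf S=\mathbf S_p(C)$, $\mathbf H=\mathbf S+I/M$ and $\delta=\|\bar p-x\|_1$. If $i\in a\cap C$, Cauchy–Schwarz gives
$$1\le\mathbf H_{ii}\;a_C^\top\mathbf H^{-1}a_C\le(2/r+\delta)\,a_C^\top\mathbf H^{-1}a_C .$$
Taking expectations and using $v/(1+v)\le\log(1+v)$,
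$$\mathbb P_p(a\cap C\ne\emptyset)\le(2/r+\delta)\operatorname{tr}(\mathbf H^{-1}\mathbf S)\le(2/r+\delta)\log\det(I+M\mathbf S).$$
The sum of these log-determinants over the cells is at most $\min\{V+dW\delta,\ dM\}$. Hence $\mathbb E_p\tau\le2V/r+(2dW/r+dM)\delta$, which implies (3).

For $\bar p=x$, we get $n/r=\mathbb E_p|a\cap J|\le\min\{s,\bar m\}\cdot2V/r$. The remaining claims follow. ∎

### B.2 Proof of Lemma 3

Let $p$ violate (4). Since $\mathrm{light}\le d$, we have $\|\bar p-x\|_1\le1/(dW)$. Consequently,
$$\bar p_i\le2/r\ \text{ on }J,\qquad\sum_{C\in\mathcal P}\rho_{M,W}(\bar p,C)\le V+1\le2V.$$

**The new configuration.** Let $h=\lfloor r/8\rfloor\ge1$. Draw $k$ uniformly from $\{h+1,\dots,2h\}$, and then draw $a^1,\dots,a^k$ independently from $p$. Let $x'$ be their average, and let $x^{-j}$ be the average without $a^j$. Let $F_j$ be the set of items that are light in $a^j$ and lie in no other $a^l$.

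The new cells are the nonempty sets $C\cap F_j$ with $C\in\mathcal P$. They are disjoint and have size at most $s/\beta$, and $x'_i=1/k$ on them. Taking $r'=k$ gives a flat configuration.

**Size.** Since $r/8<k\le r/4$,
$$\mathbb E[n'\mid k]=k\sum_{i\in J}\mathbb P_p(i\text{ is light in }a)\,(1-\bar p_i)^{k-1}\ge k\cdot\frac n{2r}\cdot\frac12\ge\frac n{32}.$$

**Rank.** Removing $a^j$ sets every coordinate in $F_j$ to zero, so it should reduce the rank of $C$ by the rank of $C\cap F_j$. The precise inequality, for $F=C\cap F_j$, is
$$\rho_{M,W}(x',C)\ge\Big(1-\frac2k\Big)\rho_{M,W}(x^{-j},C)+\rho_{M/r,W}(x',F). \tag{5}$$

To prove it, let $p_1$ and $p_2$ attain the two soft ranks on the right. Put $\delta_1=\|\bar p_1-x^{-j}\|_1$, $\delta_2=\|\bar p_2-x'\|_1$ and $\alpha=(1-1/k)^2$. The distribution
$$p_3=\alpha p_1+\tfrac1k\big(1-\tfrac1k\big)\,\mathrm{Dirac}(a^j)+\tfrac1kp_2$$
satisfies $\|\bar p_3-x'\|_1\le\alpha\delta_1+\delta_2$.

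Write $\mathbf S_l=\mathbf S_{p_l}(C)$ and $\mathbf H=I+\alpha M\mathbf S_1$. The point $x^{-j}$ vanishes on $F$. By (2), the $F\times F$ block of $\mathbf S_1$ therefore has trace at most $\delta_1\le1/M$, so $\mathbf H_{FF}\preceq2I$.

In the formula $v^\top\mathbf H^{-1}v=\max_w\{2\langle v,w\rangle-w^\top\mathbf Hw\}$, restrict $w$ to vectors supported on $F$. This gives $\mathbf H^{-1}\succeq\frac12\Pi_F$, where $\Pi_F$ is the coordinate projection. Thus
$$\begin{aligned}\log\det(I+M\mathbf S_3)&\ge\log\det\mathbf H+\log\det\Big(I+\tfrac Mk\mathbf S_2^{1/2}\mathbf H^{-1}\mathbf S_2^{1/2}\Big)\\&\ge\alpha\log\det(I+M\mathbf S_1)+\log\det\Big(I+\tfrac M{2k}\mathbf S_{p_2}(F)\Big).\end{aligned}$$
Subtracting the penalties proves (5), since $2k\le r$ and $\alpha\ge1-2/k$.

For a sample of fixed size $k$, let $f(k)=\sum_{C\in\mathcal P}\mathbb E\rho_{M,W}(x',C)$. The point $x'$ is the average of the $x^{-j}$ and has mean $\bar p$. By concavity, $f$ is nondecreasing and at most $2V$. Summing (5) over $C$ and $j$ gives
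$$\mathbb E[V'\mid k]\le k\big(f(k)-f(k-1)\big)+4V.$$
Bound $k$ by $2h$ and average over its $h$ values. The differences telescope, giving $\mathbb EV'\le8V$.

It follows that $\mathbb E[n'-nV'/(512V)]\ge n/64$. Any outcome with at least this value satisfies both conclusions. ∎

## C Compression

### C.1 Flat directions at a Gaussian projection

When a standard Gaussian vector $g$ is projected onto a polytope, the expected dimension of the face it lands on is $\mathbb E\langle g,\pi(g)\rangle$ (see Meyer and Woodroofe, 2000). We need a version that tolerates small errors.

**Lemma 5.** *Let $\mathcal Z\subset\mathbb R^\nu$ be compact and convex with $0\in\mathcal Z$, and let $\pi$ be the Euclidean projection onto it. Let $g\sim\mathcal N(0,I_\nu)$ and $\Delta=\mathbb E\langle g,\pi(g)\rangle$. Fix $\sigma\in(0,1]$ and $\varepsilon=\sigma^2/(32\nu^{3/2})$. Let $k(g)$ be the largest dimension of a subspace $E$ such that*
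$$\operatorname{dist}(\pi(g)+w,\mathcal Z)\le\varepsilon\quad\text{for all }w\in E\text{ with }\|w\|\le\sigma .$$
*Then $\mathbb E\|\pi(g)\|^2\le\Delta$ and $\mathbb Ek(g)\le4\Delta+2$.*

*Proof.* Put $v=\pi(g)$. We have $\langle g-v,z-v\rangle\le0$ for all $z\in\mathcal Z$. Taking $z=0$ proves the first claim. Also, $\|g-v\|\le\|g\|$.

Let $\delta=\sigma/(8\nu)$ and $g'=\sqrt{1-\delta^2}\,g+\delta\tilde g$, where $\tilde g$ is an independent copy of $g$. Put $v'=\pi(g')$. Projections are firmly nonexpansive, so
$$\mathbb E\|v'-v\|^2\le\mathbb E\langle g'-g,v'-v\rangle=2\big(1-\sqrt{1-\delta^2}\big)\Delta\le2\delta^2\Delta .$$

Let $E$ attain $k(g)$, and take $w\in E$ with $\|w\|\le\sigma$. Apply the projection inequalities to points of $\mathcal Z$ within $\varepsilon$ of $v-w$ and of $v+w$. This gives
$$-\langle g-v,w\rangle\le\varepsilon\|g\|,\qquad\langle g'-v',w\rangle\le\langle g'-v',v'-v\rangle+\varepsilon\|g'\|.$$
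Since $\langle g-v,v'-v\rangle\le0$, we have $\langle g'-v',v'-v\rangle\le\langle g'-g,v'-v\rangle\le\|g'-g\|^2$. Adding the two inequalities and maximizing over $w$,
$$\|\Pi_E(g'-g)\|\le\|v'-v\|+\frac{\|g'-g\|^2+\varepsilon\|g\|+\varepsilon\|g'\|}\sigma .$$
Given $g$, the left side has second moment at least $\delta^2k(g)$. Taking $L^2$ norms,
$$\delta\sqrt{\mathbb Ek(g)}\le\delta\sqrt{2\Delta}+\frac{4\delta^2\nu+2\varepsilon\sqrt\nu}\sigma=\delta\big(\sqrt{2\Delta}+1\big).$$
Squaring proves the second claim. ∎

### C.2 Proof of Lemma 4

**Step 1: Affine majorants.** Write $d^2W\|\bar p-x\|_1$ as the maximum of $\langle z,\bar p-x\rangle$ over $\|z\|_\infty\le d^2W$, and apply the minimax theorem to (4) and (3). This gives affine functions $\ell_1,\ell_2$ with $\|\nabla\ell_j\|_\infty\le d^2W$ and
$$\ell_1\ge\mathrm{light},\quad\ell_2\ge\tau\ \text{ on }\mathcal A,\qquad\ell_1(x)=\frac n{2r},\quad\ell_2(x)=\frac{2V}r .$$
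Define
$$\mathcal X'=\Big\{y\in\mathcal X:\ y(J)-\ell_1(y)\ge\frac n{4r},\quad y(J)\le\frac{2n}r,\quad\ell_2(y)\le\frac{4V}r\Big\}.$$
The point $x$ satisfies each of the three constraints with slack at least $1/r$. Each constraint is $2d^2W$-Lipschitz for the norm $\|\cdot\|_1$.

**Step 2: A Gaussian projection.** Let $C_1,\dots,C_N$ be the cells of size greater than $s/\beta$. Items of the other cells are light in every action containing them. By stability and flatness, there are at most $n/2$ such items. Since $|J|=n$,
$$n/2\le sN\le\beta n. \tag{6}$$

Put $\lambda=1/(17\sqrt\beta)$ and $u(y)=\frac rs(y(C_c))_{c\le N}$, so that $u(x)\in[0,1]^N$. Consider the injective linear map
$$\Phi(y)=\big(u(y)/\lambda,\ y/d\big)\in\mathbb R^{N+d}.$$
Apply Lemma 5 to $\mathcal Z=\Phi(\mathcal X'-x)$ with $\sigma=1/(d^3M_0)$. Write $g=(g^1,g^2)\in\mathbb R^N\times\mathbb R^d$ and $\pi(g)=\Phi(y_g-x)$, where $y_g\in\mathcal X'$.

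The last $d$ coordinates contribute at most $\mathbb E\|g^2\|_1/d\le1$ to $\Delta$. By Cauchy–Schwarz and Lemma 5, the first $N$ contribute at most $\sqrt{N\Delta}$. Hence
$$\Delta\le N+2\le3N,\qquad\mathbb E\langle u(y_g),g^1\rangle\ge\lambda(\Delta-1).$$

**Step 3: If $\Delta\ge V/Q$, case (a) holds.** Here $\Delta\ge4$. By (6) and Lemma 2, $N\le2\beta V\le2\beta Q\Delta$. Therefore
$$\mathbb E\langle u(y_g),g^1\rangle\ge\frac{\lambda\Delta}2\ge\frac N{68\beta^{3/2}Q}.$$
Moreover,
$$\mathbb E\|u(y_g)\|^2\le2N+2\lambda^2\Delta\le4N,\qquad\ell_2(y_g)\le\frac{4V}r\le\frac{12QN}r .$$
These bounds are preserved by averaging over $g^2$. So $\ell=\ell_2$ and $y(g^1)=\mathbb E[y_g\mid g^1]$ form the required certificate.

For the rest of the proof, suppose $\Delta<V/Q$. By Lemma 5 and Markov's inequality, we can fix $g$ with
$$\|\pi(g)\|^2\le9N,\qquad k(g)\le12\Delta+6 .$$
Put $y=y_g$.

**Step 4: The point $y$ retains a large size.** Call $C_c$ *overloaded* if $u_c(y)>2$. In that case $u_c(y)\le2(u_c(y)-u_c(x))^2$. By (6), the total $y$-mass of the overloaded cells is at most
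$$\frac sr\cdot18\lambda^2N\le\frac n{16r}.$$

Choose $p$ with $\bar p=y$. For $i\in J$, let $y_i^+\le y_i$ be the probability that $i$ belongs to $a\sim p$ and is not light in $a$. Then $y^+$ is supported on $C_1\cup\dots\cup C_N$, and
$$y^+(J)\ge y(J)-\ell_1(y)\ge n/(4r).$$
If $i$ lies in a cell $C_c$ that is not overloaded, Markov's inequality gives $y_i^+\le\beta\,y(C_c)/s\le2\beta/r$.

Let $r'=r/(64\beta)$ and $J'=\{i\in J:y_i\le1/r'\}$. Since $y(J)\le2n/r$, we have $|J\setminus J'|\le n/(32\beta)$. Hence
$$y(J')\ge y^+(J')\ge\frac n{4r}-\frac n{16r}-\frac n{32\beta}\cdot\frac{2\beta}r=\frac n{8r}.$$
The configuration with point $y$ and single cell $J'$ therefore has $n'\ge n/(512\beta)$.

**Step 5: The point $y$ has low soft rank.** Now let $p$ attain $\rho_{M_0,W'}(y,[d])$. By (2), $\|\bar p-y\|_1\le\zeta$, where $\zeta=dM_0/W'$. Let $\mathbf\Sigma$ be the covariance matrix of $p$. Let $E_0$ be the span of its eigenvectors with eigenvalue above $1/(dM_0)$, and put $j=\dim E_0$.

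Take $e\in E_0$ with $\|e\|\le1/(d^2M_0)$. With $\mathbf\Sigma^+$ the pseudo-inverse, the weights
$$p(a)\big(1+\langle a-\bar p,\mathbf\Sigma^+e\rangle\big)$$
are nonnegative, sum to one, and have mean $\bar p+e$. So $\bar p+e\in\mathcal X$.

Let $E\subseteq E_0$ be the subspace on which the linear parts of the three constraints vanish. Then $\dim E\ge j-3$. If also $e\in E$, the point $\bar p+e$ violates each constraint by at most $2d^2W\zeta$. With $\theta=2d^2W\zeta r\le1$, the slack at $x$ gives
$$(1-\theta)(\bar p+e)+\theta x\in\mathcal X'.$$
This point is at $\|\cdot\|_1$-distance at most $\zeta+\theta d\le3d^3M_0W\zeta$ from $y+e$. Since $\|\Phi(w)\|\le18dM_0\|w\|_1$ for all $w$,
$$\operatorname{dist}\big(\pi(g)+\Phi(e),\mathcal Z\big)\le54d^5M_0^3\frac W{W'}=\frac{54}{d^8M_0^{10}}\le\frac{\sigma^2}{32(N+d)^{3/2}}.$$
The last inequality uses $N\le d$ and $M_0\ge8$.

Every vector of $\Phi(E)$ of norm at most $\sigma$ has the form $\Phi(e)$ with $\|e\|\le1/(d^2M_0)$. Thus $j-3\le k(g)$, and $j\le12\Delta+9$.

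The matrix $\mathbf S_p([d])=\mathbf\Sigma+\bar p\bar p^\top$ has at most $j+1$ eigenvalues above $1/(dM_0)$, and none above $d$. Using $\Delta<V/Q$ and $V/Q\ge4$,
$$V'\le\rho_{M_0,W'}(y,[d])\le(j+1)\log(1+dM_0)+1\le15\,\frac VQ\log(1+dM_0).$$
Together with Step 4, this proves case (b). ∎

## D Proof of Proposition 1

Set
$$h=\Big\lceil\frac{3072Q^5T}r\Big\rceil,\qquad\varepsilon=\frac T{8Qrh^{3/2}},\qquad\Gamma=\frac{b\,\varepsilon sNT}{2r},\qquad\kappa=\frac{384Q^3\Gamma}{Nh}.$$
Since $T\ge r$, the number $\varepsilon$ is of order $Q^{-17/2}\sqrt{r/T}$, and $384Q^3\varepsilon^2\le1/(8Q)$. Also, $\kappa\le bd\sqrt{r/T}/16$, so $\kappa L\le B_{\min}/2$.

**The environment.** Draw $g\sim\mathcal N(0,I_N)$. Cell $c$ is *on* at round $t$ if $|\varepsilon g_c|\le1$ and the player has met it in fewer than $h$ earlier rounds. Draw conditionally independent signs $\xi_{t,c}$, with mean $\varepsilon g_c$ if $c$ is on and mean zero otherwise. The rewards are
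$$Y_t=\frac b2\sum_{c=1}^N\xi_{t,c}\mathbf 1_{C_c}-\kappa\nabla\ell .$$
They satisfy $|Y_{t,i}|\le B_i$.

For each $g$ this is an adaptive environment, and $y(g)$ is a fixed point of $\mathcal X$. It therefore suffices to bound $\mathbb E\sum_t\langle y(g)-A_t,Y_t\rangle$ from below, with $g$ included in the expectation. Let $\Theta$ be the expected number of pairs $(t,c)$ for which $A_t$ meets $C_c$.

**The price.** By (C1) and (C2), the term $-\kappa\nabla\ell$ contributes at least
$$\kappa\Theta-\frac{\kappa QNT}r\ge\kappa\Theta-\frac\Gamma{8Q}. \tag{7}$$

**The comparator's gain.** Let $\mathcal O$ be the set of cells that are ever off, and put $\phi=\mathbb E|\mathcal O|/N$. Then $\phi\le\Theta/(Nh)+\varepsilon^2$. Hölder's inequality and (C3) give
$$\mathbb E\sum_{c\in\mathcal O}|u_cg_c|\le(4N)^{1/2}(3N)^{1/4}(\phi N)^{1/4}=2N(3\phi)^{1/4}\le N\Big(\frac1{2Q}+384Q^3\phi\Big).$$
The last step uses $v^{1/4}\le\alpha+v/\alpha^3$ with $\alpha=1/(4Q)$. The expected reward of $y(g)$ from the signs is thus at least
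$$\frac\Gamma N\Big(\mathbb E\langle u,g\rangle-\mathbb E\sum_{c\in\mathcal O}|u_cg_c|\Big)\ge\frac\Gamma{2Q}-\kappa\Theta-\frac\Gamma{8Q}. \tag{8}$$

**The player's gain.** Put $\theta_c=\varepsilon g_c\mathbf 1\{|\varepsilon g_c|\le1\}$. Let $H_{c,j}\in[0,s]$ be the number of items of $C_c$ played the $j$-th time the player meets that cell, or zero if this never happens. The player's expected reward from the signs is $\frac b2\sum_c\sum_{j\le h}\mathbb E[\theta_cH_{c,j}]$.

The observations have the same law as if each cell's signs were read from a list drawn in advance. The variable $H_{c,j}$ is then determined by the player's randomness, the other lists, and the first $j-1$ entries of list $c$.

By Pinsker's inequality, replacing those entries by fair signs changes $\mathbb E[H_{c,j}\mid g]$ by at most $s|\theta_c|\sqrt h$. After the replacement, this conditional expectation does not depend on $g_c$. Since $\theta_c$ is centered and independent of the other coordinates of $g$, we get $\mathbb E[\theta_cH_{c,j}]\le s\varepsilon^2\sqrt h$. The player's expected reward from the signs is therefore at most
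$$\frac b2Nh^{3/2}s\varepsilon^2=\frac\Gamma{8Q}. \tag{9}$$

Adding (7) and (8) and subtracting (9) leaves $\Gamma/(8Q)\ge c\,Q^{-10}\,b\,sN\sqrt{T/r}$. ∎

## E Proof of Theorem 3

### E.1 The lower bound

If $r_0<2$, then $bn_0/\sqrt{r_0}\le b\bar m\sqrt{r_0}\le2D$, and Lemma 1(ii) suffices. Otherwise let $k=\lfloor r_0/2\rfloor$ and $q=\lceil\log_2(128P)\rceil$. Draw $a^1,\dots,a^k$ independently with mean $x^0$. Let $U$ be their union, and let $F_j$ be the set of items of $J_0$ that lie only in $a^j$.

**The sets $F_j$ are large.** The sum $\sum_j|F_j|$ has mean at least $n_0/8$ and is at most $|J_0|\le4n_0$. So it is at least $n_0/16$ with probability at least $1/64$.

**Covered actions meet few of them.** We use an encoding argument in the spirit of Paturi et al. (1997). Fix an action $a$. Suppose that $a\cap J_0\subseteq U$ and that $a$ meets at least $q$ of the sets $F_j$. Cover $a\cap J_0$ greedily, each time choosing an $a^j$ that contains the smallest uncovered item. This uses at least $q$ distinct indices.

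A given sequence of $q$ distinct indices is a valid start of this procedure with probability at most $r_0^{-q}$. The event therefore has probability at most $(k/r_0)^q\le2^{-q}$.

By a union bound over $\mathcal A$, we can fix a sample with $\sum_j|F_j|\ge n_0/16$ in which every action with $a\cap J_0\subseteq U$ meets fewer than $q$ of the $F_j$.

**The environments.** Sort the $F_j$ by decreasing size. Since $\sum_{h\le k}h^{-1/2}\le2\sqrt k$, there is an $h$ for which $s=|F_h|$ satisfies $s\sqrt h\ge n_0/(32\sqrt{r_0})$. By (1), it suffices to force regret of order $bs\sqrt{hT/q}$. If $h<8q$, this follows from Lemma 1(ii) and $D\ge bs$.

Otherwise, trim $F_1,\dots,F_h$ to size $s$. Give the items of $F_l$ the common reward $b\xi_{t,l}$ for $l\le h$, with independent signs $\xi_{t,l}$. Give reward $-b$ to $J_0\setminus U$ and zero to all other items. In environment $0$, all signs are fair. In environment $j$, the signs of $F_j$ have mean $\varepsilon=\frac18\sqrt{h/(qT)}$ instead.

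Suppose that in environment $0$ the player meets $J_0\setminus U$ at least $qT/h$ times in expectation. Its regret is then at least $bqT/h\ge bs\sqrt{hT/q}$, because $T\ge d^3\ge s^2h^3$.

Otherwise, the expected number of pairs $(t,l)$ with $l\le h$ and $A_t\cap F_l\ne\emptyset$ is at most $2qT$. So some $F_j$ is met at most $2qT/h\le T/4$ times in expectation. By the chain rule and Pinsker's inequality, the observations in environments $0$ and $j$ are at total variation distance at most $1/8$.

In environment $j$, the player thus misses $F_j$ in at least $T/2$ rounds in expectation. The action $a^j$ is optimal there, and each miss costs at least $b\varepsilon s$. The regret is at least $bs\sqrt{hT/q}/16$. ∎

### E.2 The separation

Let $m=K^7$, and take $K$ disjoint groups of $Km$ items. An action is any $m$-subset of one group. Evaluating the objective at $x_i=K^{-2}$ gives $\Lambda\ge\frac34Km$. We construct a policy with regret $O(mK^{3/4}\sqrt T\log d)$ for i.i.d. rewards with arbitrary mean $\mu$.

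The policy estimates the value of each group from a random sample of its items. Maiti et al. (2026) use a related gap between estimating a value and finding a maximizer in linear best-arm identification.

Let $\Delta_0$ be the largest number of the form $m2^{-j}$ that is at most $mK^{5/4}/\sqrt T$.

**Stage 1: Elimination.** Each surviving group has a set $S$ of accepted items, initially empty, and a set $U$ of undecided items, initially the whole group. Put $h=m-|S|$. The group's *admissible* actions are the sets $S\cup H$ with $H\subseteq U$ and $|H|=h$.

For $\Delta=m,m/2,\dots,\Delta_0$, let
$$L_\Delta=2\log\big(2dK(\Delta/\Delta_0)^2\big),\qquad n_\Delta=\lceil2Km^2L_\Delta/\Delta^2\rceil+2Km .$$
In each surviving group, cycle for $n_\Delta$ rounds through at most $2Km/h$ admissible actions that cover $U$. Put $w=\Delta/\sqrt{mh}$. By Hoeffding's inequality, all undecided means are estimated within $w$ and all accepted means within $\Delta/m$, except with probability $(\Delta_0/\Delta)^2/K$.

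Drop each group whose estimated optimal value is more than $4\Delta$ below the best estimate. In each remaining group, let $\theta$ be the $h$-th largest estimate in $U$. Accept the items with estimate above $\theta+2w$, and reject those below $\theta-2w$. This preserves $1\le h\le|U|$.

If all estimates so far are accurate, then:

- The best group survives, and each surviving group retains an optimal action of that group.
- Group values are estimated within $2\Delta$, so every surviving group is $8\Delta$-optimal.
- The undecided means of a group lie in an interval of length $6w$.

Every admissible action is therefore $14\Delta$-optimal.

A first failure at accuracy $\Delta$ costs at most $28\Delta T$, since all later actions were admissible before that phase. Failures thus contribute $O(T\Delta_0/K)$ in expectation. In their absence, the stage costs
$$\sum_\Delta28\Delta Kn_\Delta=O\big(K^2m^2\log d/\Delta_0+K^2m^2\big).$$

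**Stage 2: Value estimation.** In each surviving group, draw a uniform $h$-subset $H$ of $U$, and play $S\cup H$ for $n_{\Delta_0}$ rounds. The cost obeys the same bound as Stage 1. Except with probability $1/K$, all observed means are estimated within $\Delta_0/(m\sqrt K)$. A failure again contributes $O(T\Delta_0/K)$.

The value of the group is
$$\mu(S)+\min_v\Big\{hv+\sum_{i\in U}(\mu_i-v)_+\Big\}.$$
Estimate it by replacing $\sum_U$ with $\frac{|U|}h\sum_H$, and the true means with empirical ones. Each such minimum is a weighted sum of the largest entries, with total weight $h$. So using empirical means causes an error of at most $\Delta_0/\sqrt K$.

It remains to bound the sampling error. With true means, both minima are attained in the interval $\mathcal I$ that contains the undecided means. Since $h$ never increases, $|\mathcal I|\le6\Delta_0/\sqrt{mh}$.

- If $h\le m/K$, the error is at most $h|\mathcal I|\le6\Delta_0/\sqrt K$.
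- If $h>m/K$, let $G_H$ and $G_U$ be the empirical distribution functions of $(\mu_i)$ on $H$ and on $U$. The error is at most $|U|\int_{\mathcal I}|G_H-G_U|$. Its expectation is at most $Km|\mathcal I|/(2\sqrt h)\le3\Delta_0K^{-3/2}$.

Summing the second bound over the $K$ groups shows that the largest error has expectation $O(\Delta_0/\sqrt K)$. The group with the best estimate therefore has expected suboptimality $O(\Delta_0/\sqrt K)$.

**Stage 3: One group.** For the remaining rounds, run W-OSMD on the admissible actions of that group. Their value of $\Lambda$ is at most $m\sqrt K$.

The total regret is
$$O\Big(\frac{K^2m^2\log d}{\Delta_0}+K^2m^2+\frac{T\Delta_0}{\sqrt K}+m\sqrt{KT\log d}\Big)=O\big(mK^{3/4}\sqrt T\log d\big)$$
for $T\ge d^2$. Since $\Lambda\ge\frac34Km$ and $K^{1/4}=d^{1/36}$, this proves part (b). ∎
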